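# Eigenvalue-Constrained Faces and Their Centers

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $C$ be a permutation-invariant convex subset of $\mathbf R^n$, and consider the real symmetric matrices whose eigenvalue vectors lie in $C$. For closed $C$, Lewis described the exposed faces of this matrix set, and their stabilizers, in terms of the exposed faces of $C$. We give a short elementary proof of his whole theorem. Every nonempty face has a relative interior point with the same stabilizer as the face, and reflections show that this point commutes with every matrix in the face. The block structure of the face can then be read off from that one matrix. The proof does not need $C$ to be closed, and it also covers faces that are not exposed.

## 1. INTRODUCTION

Up to rotation, a nonempty face of the positive semidefinite cone consists of the matrices $W\oplus 0$, with $W$ positive semidefinite of a fixed order $m$. One member of this face, $X=I_m\oplus 0$, already displays its structure. It lies in the relative interior, an orthogonal similarity preserves the face exactly when it fixes $X$, and every matrix in the face commutes with $X$. We show that each nonempty face of an orthogonally invariant convex set of symmetric matrices contains such a point, and we use it to prove the main theorem of Lewis [6, Theorem 5.1].

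Write $\mathscr S(n)$ for the real symmetric $n\times n$ matrices, $\lambda(Z)$ for the vector of eigenvalues of $Z$ in nonincreasing order, and $\operatorname{Diag}x$ for the diagonal matrix with diagonal $x$. Let $C\subset\mathbf R^n$ be closed, convex, and permutation-invariant. The permutations preserving a nonempty exposed face $E$ of $C$ divide the coordinates into blocks. Let $\mathscr O(n)_{\sim_E}$ be the corresponding group of block-diagonal orthogonal matrices. Lewis proved that the nonempty exposed faces of $\lambda^{-1}(C)$ are the rotations of the sets

$$\{U^T(\operatorname{Diag}z)U\mid U\in\mathscr O(n)_{\sim_E},\ z\in E\}.$$

He also computed their stabilizers and characterized them by an invariance property. Theorem 5.1 below contains all these assertions. It also drops closedness and includes the version for arbitrary faces anticipated in [6].

Lewis argues by duality. He constructs an exposing vector with the same stabilizer as the face, and applies a conjugacy formula and a subgradient chain rule for functions of eigenvalues, both resting on his earlier papers. Later work treats compact sets, mostly under more general group actions. Biliotti, Ghigi, and Heinzner [1] obtain a correspondence for all faces of compact invariant convex sets in polar representations, using chains of faces and the structure of reductive groups. Kobert and Scheiderer [5] simplify the case of the convex hull of one orbit by pulling faces back along a projection. Shi [10] extends their approach to compact invariant convex sets in representations of nontrivial copolarity, by induction along a chain of faces. Sanyal and Saunderson [8] record the correspondence for compact sets of symmetric matrices. These correspondence theorems do not include Lewis's stabilizer formula or his invariance characterization.

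In [1, 6, 10] the structure of a face is extracted from exposing vectors. We extract it from a point inside the face. This removes the exposing vector theorem, the conjugacy formula, the chain rule, and the induction on faces. Exposedness enters only through the identity $\langle L^*y,a\rangle=\langle y,La\rangle$ for a linear map $L$. Apart from elementary convexity and the spectral theorem, we quote only Birkhoff's theorem on doubly stochastic matrices.

Several ingredients are borrowed, and are proved again here. Lemma 2.2 is essentially [6, Corollary 2.7], and the implication (iii) $\Rightarrow$ (ii) of Theorem 5.1 follows Lewis's argument. The pullback of a face is the one used in [5, 10]. Reflecting in eigenvectors is a familiar device from the theory of isotropic tensor functions [4]. Our contribution is to apply that device to a face in Lemma 4.1, and to deduce Theorem 4.2 from it.

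## 2. CENTERS OF FACES

All spaces are finite-dimensional and Euclidean. A *face* of a convex set $K$ is a convex subset $F$ that contains $a,b\in K$ whenever it contains $ta+(1-t)b$ for some $t\in(0,1)$. It is *exposed* if it is the set of maximizers on $K$ of a linear function $\langle y,\cdot\rangle$, where $y=0$ is allowed. In a statement containing "(exposed)", the word may be kept throughout or deleted throughout.

We use three standard facts about the relative interior of a convex set $D$ [7, Theorems 6.2, 6.7, and 18.1]. None requires closedness.

- **(R1)** If $D$ is nonempty, then $\operatorname{ri}D$ is nonempty and convex, and has the same affine hull as $D$.
- **(R2)** If $L$ is linear and $L^{-1}(\operatorname{ri}D)\neq\emptyset$, then $\operatorname{ri}(L^{-1}D)=L^{-1}(\operatorname{ri}D)$.
- **(R3)** If $D\subset K$ and $\operatorname{ri}D$ meets a face $F$ of $K$, then $D\subset F$.

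**LEMMA 2.1 (Pullbacks).** *Let a linear map $L$ send a convex set $A$ into a convex set $K$. If an (exposed) face $F$ of $K$ meets $LA$, then $A\cap L^{-1}F$ is an (exposed) face of $A$.*

*Proof.* The set is a face because $L$ preserves convex combinations. Suppose $y$ exposes $F$, with maximum value $\mu$. For $a\in A$ we have $\langle L^*y,a\rangle=\langle y,La\rangle\le\mu$, with equality exactly on the nonempty set $A\cap L^{-1}F$. ∎

Let $G$ be a group of orthogonal transformations. The *stabilizers* of a set $F$ and of a point $x$ are $G_F=\{g\in G\mid gF=F\}$ and $G_x=\{g\in G\mid gx=x\}$. As in [6], a convex set $F$ is *relatively invariant* if $G_x\subset G_F$ for all $x\in\operatorname{ri}F$. We call $x$ a *center* of $F$ if $x\in\operatorname{ri}F$ and $G_x=G_F$.

**LEMMA 2.2 (Centers).** *Every nonempty face $F$ of a $G$-invariant convex set is relatively invariant and has a center.*

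*Proof.* If $g\in G$ fixes a point of $\operatorname{ri}F$, then the faces $F$ and $gF$ share a relative interior point, so they are equal by (R3).

Now take an open ball $B$ about the origin that meets $\operatorname{ri}F$. The set $D=B\cap\operatorname{ri}F$ is bounded, convex, and open in the affine hull of $F$. Let $x$ be its centroid for Lebesgue measure on that hull (the point itself, if $F$ is a point). Then $x\in D$: otherwise separation would give an affine function that is positive on $D$ and zero at $x$, although its value at $x$ is its mean over $D$. Each $g\in G_F$ maps $D$ isometrically onto itself, and so fixes $x$. Thus $G_F\subset G_x$, and relative invariance gives equality. ∎

## 3. BLOCKS AND DIAGONALS

From now on, $C\subset\mathbf R^n$ is convex and invariant under the group $\mathscr P(n)$ of permutation matrices. Give $\mathscr S(n)$ the trace inner product, and put $(\operatorname{Ad}U)Z=U^TZU$ for $U$ in the orthogonal group $\mathscr O(n)$. The maps $\operatorname{Ad}U$ form a group of orthogonal transformations preserving $\lambda^{-1}(C)$. Centers are taken with respect to $\mathscr P(n)$ in $\mathbf R^n$, and with respect to $\operatorname{Ad}\mathscr O(n)$ in $\mathscr S(n)$. We say that $U$ *fixes* a matrix, or *stabilizes* a set of matrices, when $\operatorname{Ad}U$ does. Thus $U$ fixes $Z$ exactly when it commutes with $Z$.

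Given an equivalence relation $\sim$ on $\{1,\dots,n\}$, call a matrix $M$ *$\sim$-block-diagonal* if $M_{ij}=0$ whenever $i\not\sim j$. The orthogonal matrices of this kind form the group $\mathscr O(n)_\sim$. (This is the group described in words and used throughout [6]. The displayed formula for it in Section 3 of that paper should require $U$ to fix $\operatorname{Diag}x$ rather than $x$.)

For $x\in\mathbf R^n$, let $i\sim_xj$ mean $x_i=x_j$. The commutator of $\operatorname{Diag}x$ and $M$ has entries $(x_i-x_j)M_{ij}$, so

$$M\text{ commutes with }\operatorname{Diag}x\iff M\text{ is }\sim_x\text{-block-diagonal}.\tag{3.1}$$

For a nonempty face $E$ of $C$, we follow [6] in defining $\sim_E$ to be $\sim_x$, where $x$ is a center of $E$. The choice of center is immaterial, since $x_i=x_j$ exactly when the transposition of $i$ and $j$ stabilizes $E$.

Let $\operatorname{diag}Z$ be the vector of diagonal entries of $Z$. The next lemma goes back to Schur [9] and Davis [3]. We derive its second assertion from its first as in [8].

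**LEMMA 3.2 (Diagonals).** *The map $\operatorname{diag}$ sends $\lambda^{-1}(C)$ into $C$, and $\lambda^{-1}(C)$ is convex.*

*Proof.* If $Z=U^T(\operatorname{Diag}z)U$ with $z\in C$ and $U$ orthogonal, then $Z_{ii}=\sum_kU_{ki}^2z_k$. The coefficients $U_{ki}^2$ form a doubly stochastic matrix. By Birkhoff's theorem [2], every such matrix is a convex combination of permutation matrices. Hence $\operatorname{diag}Z\in C$.

Next let $Z$ be a convex combination of two members of $\lambda^{-1}(C)$. After a common rotation, we may assume that $Z$ is diagonal. Its eigenvalues are then the entries of $\operatorname{diag}Z$, which is a convex combination of two points of $C$. So $Z\in\lambda^{-1}(C)$. ∎

## 4. A COMMUTATION RULE

The following observation takes the place of the subgradient calculus in [6].

**LEMMA 4.1 (Commutation).** *A center $X$ of a face $\mathscr F$ of $\lambda^{-1}(C)$ commutes with every matrix in $\mathscr F$.*

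*Proof.* Let $W\in\operatorname{ri}\mathscr F$, and write $W=\sum_kw_ku_ku_k^T$ with orthonormal vectors $u_k$. The reflection $I-2u_ku_k^T$ fixes $W$. It therefore stabilizes $\mathscr F$, by relative invariance, and so it fixes the center $X$. Thus $X$ commutes with each $u_ku_k^T$, and hence with $W$. The matrices commuting with $X$ form a subspace containing $\operatorname{ri}\mathscr F$, and by (R1) this subspace contains $\mathscr F$. ∎

**THEOREM 4.2 (Lifting).** *Let $E$ be a nonempty (exposed) face of the convex, permutation-invariant set $C$. Then*

$$\widehat E=\{Z\in\lambda^{-1}(C)\mid\operatorname{diag}Z\in E\}$$

*is an (exposed) face of $\lambda^{-1}(C)$. The orthogonal matrices stabilizing it are exactly those in $\mathscr O(n)_{\sim_E}$, and*

$$\widehat E=\operatorname{Ad}[\mathscr O(n)_{\sim_E}]\operatorname{Diag}E.\tag{4.3}$$

*Proof.* We have $\operatorname{Diag}^{-1}\widehat E=E$, so $\widehat E$ is nonempty. It is an (exposed) face by Lemmas 2.1 and 3.2. Let $X$ be a center of $\widehat E$.

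Conjugation by a diagonal matrix of signs $\pm1$ leaves diagonal entries unchanged, so it stabilizes $\widehat E$ and fixes $X$. Changing the $i$th sign alone gives $X_{ij}=-X_{ij}$ for $j\ne i$. Hence $X=\operatorname{Diag}x$ for some $x$, and $x\in\operatorname{ri}E$ by (R2).

Similarly, let $P\in\mathscr P(n)_E$. Since $\operatorname{diag}(PZP^T)=P\operatorname{diag}Z$, conjugation by $P$ stabilizes $\widehat E$ and fixes $X$, so $Px=x$. As $E$ is relatively invariant, $x$ is a center of $E$. Therefore $\sim_x$ equals $\sim_E$.

An orthogonal matrix stabilizes $\widehat E$ exactly when it commutes with $X$. By (3.1), this means that it lies in $\mathscr O(n)_{\sim_E}$. In particular, $\widehat E$ contains the right side of (4.3).

Conversely, any $Z\in\widehat E$ commutes with $X$ by Lemma 4.1, and so is $\sim_E$-block-diagonal. Diagonalizing each block gives $Z=U^T(\operatorname{Diag}z)U$ with $U\in\mathscr O(n)_{\sim_E}$. Since $U$ stabilizes $\widehat E$, we have $\operatorname{Diag}z\in\widehat E$, that is, $z\in E$. ∎

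## 5. FACES OF MATRIX SETS

With $C$ closed and the word "exposed" kept, the following is [6, Theorem 5.1].

**THEOREM 5.1 (Faces).** *Let $C\subset\mathbf R^n$ be convex and permutation-invariant. For a nonempty set $\mathscr F\subset\lambda^{-1}(C)$, these conditions are equivalent:*

(i) *$\mathscr F$ is an (exposed) face of $\lambda^{-1}(C)$.*

(ii) *There are an orthogonal $V$ and an (exposed) face $E$ of $C$ such that*

$$\mathscr F=V^T\big(\operatorname{Ad}[\mathscr O(n)_{\sim_E}]\operatorname{Diag}E\big)V.$$

(iii) *$\mathscr F$ is convex and relatively invariant under $\operatorname{Ad}\mathscr O(n)$, and there are an orthogonal $V$ and an (exposed) face $E$ of $C$ such that*

$$\operatorname{Diag}^{-1}[V(\operatorname{ri}\mathscr F)V^T]\neq\emptyset,\qquad\operatorname{Diag}^{-1}(V\mathscr FV^T)=E.$$

*Moreover, whenever* (ii) *or* (iii) *holds for a pair $V,E$, we have*

$$[\operatorname{Ad}\mathscr O(n)]_{\mathscr F}=\operatorname{Ad}\big[V^T\mathscr O(n)_{\sim_E}V\big].\tag{5.2}$$

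*Proof.* (i) $\Rightarrow$ (iii): The face $\mathscr F$ is convex, and it is relatively invariant by Lemma 2.2. Choose $W\in\operatorname{ri}\mathscr F$ and an orthogonal $V$ making $VWV^T$ diagonal. This gives the first displayed condition in (iii). The set $V\mathscr FV^T$ is an (exposed) face containing a diagonal matrix. By Lemma 2.1, applied to $\operatorname{Diag}:C\to\lambda^{-1}(C)$, its preimage $E$ is an (exposed) face of $C$.

(iii) $\Rightarrow$ (ii), with the same $V$ and $E$: Rotations preserve convexity and relative invariance, so we may replace $\mathscr F$ by $V\mathscr FV^T$ and assume $V=I$. Let $x$ be a center of the nonempty face $E$. By (R2), $\operatorname{Diag}x$ lies in $\operatorname{ri}\mathscr F$. It also lies in the face $\widehat E$, so $\mathscr F\subset\widehat E$ by (R3). The group $\mathscr O(n)_{\sim_E}$ fixes $\operatorname{Diag}x$, and therefore stabilizes $\mathscr F$ by relative invariance. Since $\mathscr F$ contains $\operatorname{Diag}E$, Equation (4.3) gives $\widehat E\subset\mathscr F$. Thus $\mathscr F=\widehat E$, which is (ii).

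(ii) $\Rightarrow$ (i): The face $E$ is nonempty because $\mathscr F$ is. By Theorem 4.2, $\mathscr F=V^T\widehat EV$ is a rotation of an (exposed) face, and so is one itself.

Finally, an orthogonal $U$ stabilizes $V^T\widehat EV$ exactly when $VUV^T$ stabilizes $\widehat E$. By Theorem 4.2 this means $U\in V^T\mathscr O(n)_{\sim_E}V$, which proves (5.2). ∎

## 6. EXAMPLES

Write $\mathscr S(m)_+$ for the positive semidefinite matrices of order $m$, and $\mathbf 1_m$ for the vector of $m$ ones.

**EXAMPLE 6.1 (Semidefinite cone).** Up to permutation, the nonempty faces of $C=\mathbf R^n_+$ are the sets $E=\mathbf R^m_+\times\{0\}$ with $0\le m\le n$, and all are exposed. The point $(\mathbf 1_m,0)$ is a center of $E$, so (4.3) gives

$$\widehat E=\{W\oplus0\mid W\in\mathscr S(m)_+\}.$$

Theorem 5.1, read without the word "exposed", shows that the rotations of these sets are all the nonempty faces of $\mathscr S(n)_+$. Read with that word, it recovers the classical fact that they are all exposed.

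**EXAMPLE 6.2 (A nonexposed face).** Let $n\ge2$, and let $C$ be the sum of $\mathbf R^n_+$ and the closed Euclidean unit ball. Then $\lambda^{-1}(C)$ is the unbounded set of matrices whose negative eigenvalues have squares summing to at most $1$. For $0\le m\le n-2$, put

$$E=\{(-1,w,0)\in\mathbf R^n\mid w\in\mathbf R^m_+\}.$$

This is a proper face of $\{-1\}\times\mathbf R^{n-1}_+$, the face of $C$ on which $x_1$ is least, so it is a face of $C$. It is not exposed: since $C$ contains the unit ball, its only supporting hyperplane at $(-1,0,\dots,0)$ is $x_1=-1$. A center of $E$ is $(-1,\mathbf 1_m,0)$, and hence

$$\widehat E=\{(-1)\oplus W\oplus0\mid W\in\mathscr S(m)_+\}$$

is a face of $\lambda^{-1}(C)$. If it were exposed, then $E=\operatorname{Diag}^{-1}\widehat E$ would be exposed by Lemma 2.1. So it is not exposed either.
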